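\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eR}{\widehat{\mathfrak{R}}_n^m}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\allowdisplaybreaks

\title{On the Optimal Task Dependence of\\ Koopman-Based Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

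\begin{abstract}
Koopman-based bounds for multi-task networks grow with the trace of the output matrix, and hence with the number of tasks. This paper determines how far that factor can be lowered. Suppose that the network ends in a fixed Sobolev function of order $s\ge(d+1)/2$ on a last layer of width $d$. On $n$ samples, the trace can then be replaced by the sum of the $\min\{n,d+\log n\}$ largest eigenvalues, at the price of an absolute constant. The price does not depend on the depth, the widths, the smoothness or the sample. The new factor is optimal up to an absolute constant for every output matrix: one orthogonal layer forces the term $d$, and the term $\log n$ is forced when several layers share one Koopman operator.

\medskip\noindent\textbf{Keywords:} Multi-task learning, Koopman operators, Rademacher complexity, Lower bounds.
\end{abstract}

\section{Introduction}\label{sec1}
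A multi-task network serves many outputs from one representation, so it matters how its generalization bound grows when outputs are added. Hashimoto et al.~\cite{hashimoto} wrote a scalar network as a product of Koopman operators applied to a fixed final transformation $g$, and bounded its Rademacher complexity by the norms of these operators. Mohammadigohari et al.~\cite{source} carried this analysis over to multi-task networks, whose outputs are coupled by a positive semi-definite matrix $M$. In its best known form~\cite{followup}, the bound is
\begin{equation}\label{old}
\eR(\F)\le B\,\|g\|_M\sqrt{\frac{\kappa\Tr M}{n}},
\end{equation}
where $B$ bounds the Koopman norm of the hidden layers and $\kappa$ bounds the input kernel. The proof places $\F$ inside a ball of a vector-valued reproducing kernel Hilbert space (vvRKHS), and for that ball the trace is necessary. However, the $m$ outputs of a network are functions of only $d$ shared features. We ask whether the trace survives this constraint, and find that only its leading part does. Write $\Tr_rM$ for the sum of the $r$ largest eigenvalues of $M$. The \textbf{contributions} are the following, stated here for Sobolev order $s\ge(d+1)/2$, which includes every integer $s>d/2$.

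\begin{itemize}
\item \textbf{Saturation in the Number of Tasks.} Up to an absolute constant, \eqref{old} holds with $\Tr_rM$ in place of $\Tr M$, where $r\asymp\min\{n,d+\log n\}$ (Theorem~\ref{upper}). For $M=I_m$, the factor $\sqrt m$ becomes $\sqrt{\min\{m,n,d+\log n\}}$.
\item \textbf{Matching Lower Bounds.} The factor $\sqrt{\Tr_rM}$ is optimal for all $n,d,s$ and $M$ (Corollary~\ref{sharp}). When $n\le e^d$, one orthogonal layer attains it. The dependence on $d$ also appears in the generalization gap of a convex Lipschitz loss (Theorem~\ref{orth}).
\item \textbf{Geometry of Sobolev Maps.} Any vector-valued Sobolev map can be given $4d$ more coordinates, at a constant cost in norm, so that its image has doubling dimension $O(d+\log(1/\eps))$ above scale $\eps$ (Lemma~\ref{extension}). For a vvRKHS ball with outputs in a doubling set, the doubling dimension replaces the output dimension with no logarithmic loss (Lemma~\ref{doubling}).
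\end{itemize}

Section~\ref{sec2} discusses earlier work and Section~\ref{sec3} fixes the setting. Section~\ref{sec4} proves the upper and lower bounds, and Section~\ref{sec5} lists what remains open.

\section{Related Works}\label{sec2}
\textbf{Koopman-based bounds:} The bounds of \cite{hashimoto,source} concern a fixed final transformation, as ours do. The later paper \cite{followup} proves \eqref{old} uniformly over a ball of final transformations and makes the restriction constants of injective layers uniform. The paper \cite{tracenorm} studies trace-norm balls of composed predictors when each task has its own sample. All of these bounds pass to a norm ball in the input space, and this step discards the constraint that we exploit.

\smallskip\noindent\textbf{Vector-valued complexity:} Contraction and chain rules \cite{maurer,maurerpontil} can also remove the output dimension. They need a Lipschitz outer map and lead to the complexity of the raw features. In the present setting $g$ need not be Lipschitz and the features are unbounded. Parameter counting removes the output dimension too, but pays for every layer. Park and Muandet~\cite{park} bound the entropy of smooth classes with outputs in a set of finite fractal dimension, which is the closest precedent we know for Lemma~\ref{doubling}. Golowich et al.~\cite{golowich} showed that a spectral constraint leaves a square root of the width in the Rademacher complexity. Theorem~\ref{orth}(a) realizes this effect inside a Sobolev unit ball for every $M$, and Theorem~\ref{orth}(b) uses the loss of Feldman~\cite{feldman}.

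\smallskip\noindent\textbf{Techniques:} Lemma~\ref{doubling} combines information-theoretic chaining \cite{asadi,liu} with the multilevel importance sampling of Krieg~\cite{krieg}. Lemma~\ref{extension} uses majorization by positive potentials, a classical device of potential theory~\cite{adams}, and finds the majorant by the perceptron argument~\cite{novikoff}.

\section{Preliminaries}\label{sec3}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The matrix $M\in\R^{m\times m}$ has eigenvalues $\mu_1\ge\dots\ge\mu_m\ge0$ and orthonormal eigenvectors $u_1,\dots,u_m$. We put $\mu_j=0$ for $j>m$ and $\Tr_rM=\sum_{j\le r}\mu_j$. To \emph{split} a set is to partition it.

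\subsection{Rademacher complexity and Gaussian width}
For a sample $x_1,\dots,x_n\in\X$ and independent uniform vectors $\bs_i\in\{\pm1\}^m$, let
\[
\eR(\F)=\frac1n\,\E\sup_{f\in\F}\Big|\sum_{i=1}^n\langle\bs_i,f(x_i)\rangle\Big|.
\]
This is at most $\sqrt{\pi/2}$ times the same expression with standard Gaussian vectors. The Gaussian width of a set $S$ is $w(S)=\E\sup_{z\in S}\langle\gamma,z\rangle$, with $\gamma$ standard Gaussian. We use three classical facts \cite[Chapters 7 and 8]{vershynin}.
\begin{itemize}
\item A $1$-Lipschitz map does not increase $w$ (Sudakov--Fernique).
\item $S$ splits into at most $\exp(Cw(S)^2/\eps^2)$ sets of diameter at most $\eps$ (Sudakov).
\item $w(S)\le C\int_0^{\diam S}\sqrt{\log N(S,\eps)}\,\dd\eps$, where $N$ is the covering number (Dudley).
\end{itemize}

\subsection{Sobolev space and its associated vvRKHS}
Let $\nu=s-d/2>0$ and let $\Pi(\dd t)=t^{\nu-1}e^{-t}\dd t/\Gamma(\nu)$ on $(0,\infty)$. Define
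\[
k_t(y)=e^{-|y|^2/(4t)},\qquad k=\int k_t\,\Pi(\dd t),\qquad
\varphi_t(y)=(\pi t)^{-d/4}e^{-|y|^2/(2t)}.
\]
The Fourier transform of $k$ is proportional to $\int t^{d/2}e^{-t|\xi|^2}\Pi(\dd t)$, hence to $(1+|\xi|^2)^{-s}$. Thus the RKHS $H$ of $k(y-y')$ is $H^s(\R^d)$, with its Fourier norm scaled so that $k(0)=1$. For vector-valued $h$ we set $\|h\|_H^2=\sum_j\|h_j\|_H^2$, so $\sup_y|h(y)|\le\|h\|_H$. Since $\varphi_t*\varphi_t=k_t$, the space consists of the functions
\begin{equation}\label{rep}
(\I u)(y)=\iint\varphi_t(y-z)\,u(t,z)\,\dd z\,\Pi(\dd t),
\qquad \|h\|_H=\min_{\I u=h}\|u\|_{L^2},
\end{equation}
where $L^2=L^2(\Pi\otimes\dd z)$. The vvRKHS of the kernel $kM$ has norm $\|g\|_M=\min\{\|h\|_H:g=M^{1/2}h\}$.

\subsection{Problem Setup}
A network is a function $f=g\circ\phi$, where
\begin{equation}\label{net}
\phi=b_L\circ W_L\circ\sigma_{L-1}\circ\dots\circ\sigma_1\circ b_1\circ W_1:\X\to\R^d
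\end{equation}
is built from weight matrices $W_l$, shifts $b_l$ and activations $\sigma_l$. Let $H_0$ be an RKHS on $\X$ with kernel $k^{(0)}$. The Koopman operator of $\phi$ is $\K_\phi:H\to H_0$, $\K_\phi h=h\circ\phi$. We study $\F=\{g\circ\phi:\phi\in\Phi\}$, where $\Phi$ is any nonempty family of maps $\X\to\R^d$, of the form \eqref{net} or not.

In \cite{source}, $T$ tasks have output matrices $M_1,\dots,M_T$ and their kernels are added. With a common Sobolev kernel this is our setting with $M=\sum_jM_j$, and $\|\sum_jg_j\|_M^2\le\sum_j\|g_j\|_{M_j}^2$.

\section{Optimal Task Factor in the Multi-task Rademacher Complexity}\label{sec4}
We work under the hypotheses from which \eqref{old} is derived.
\begin{assumption}\label{a1}
The map $g:\R^d\to\R^m$ is fixed, $\|g\|_M<\infty$, and $\|\K_\phi\|\le B$ for every $\phi\in\Phi$.
\end{assumption}
\begin{assumption}\label{a2}
For every $x\in\X$, $k^{(0)}(x,x)\le\kappa$.
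\end{assumption}
One may take for $B$ the supremum of the product of the layerwise Koopman norms. The quantity $B\|g\|_M\sqrt\kappa$ does not change if the norm of $H$ or $H_0$ is rescaled, so our normalization of $H$ is harmless. Testing $\K_\phi$ on $k(\cdot-\phi(x))$ shows that
\begin{equation}\label{Bk}
B\sqrt\kappa\ge1.
\end{equation}
Inequality \eqref{old} follows from the reproducing property and Cauchy--Schwarz, because $\E\|\sum_ik^{(0)}(\cdot,x_i)M^{1/2}\bs_i\|_{H_0}^2\le n\kappa\Tr M$.

\subsection{Bound for outputs in a doubling set}
\begin{lemma}\label{doubling}
Let $r\ge1$, and let $S\subset\R^p$ be a finite set, each subset of which splits into at most $e^r$ sets of at most half its diameter. Let $A\in\R^{n\times n}$ be positive definite, and let $\mathcal T$ be a set of $n\times p$ matrices $Z$ with rows in $S$ and $\|A^{-1/2}Z\|_F\le1$. Then $w(\mathcal T)\le C\sqrt{r\Tr A}$.
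\end{lemma}
\begin{proof}
For a random matrix write $\|X\|_2^2=\E\|X\|_F^2$, and let $\mathsf H$ denote Shannon entropy.

\step{Step 1: One refinement.} Let $Z$ be any random matrix with rows in $S$, and let $P$ be an orthogonal projection of $\R^n$ of rank $\mathsf k\ge1$. We claim that some function $J$ of $Z$ satisfies
\begin{equation}\label{refine}
\mathsf H(J)\le Cr\mathsf k,\qquad
\|Z-\E[Z\mid J]\|_2\le\tfrac14\|Z-\E Z\|_2+\|(I-P)Z\|_2 .
\end{equation}
Let $X=Z-\E Z$ have rows $X_i$, put $\varsigma_i^2=\E|X_i|^2$, and let $a_i\ge0$ be the least integer with $|X_i|\le2^{a_i}\varsigma_i$. Since $\mathbb P(a_i>a)\le4^{-a}$, both $\E a_i$ and $\mathsf H(a_i)$ are at most $C$. The values of $X_i$ with $a_i=a$ split into at most $e^{r(a+4)}$ cells of diameter at most $\varsigma_i/8$. The cell $J_i$ containing $X_i$ therefore has entropy at most $Cr$. The matrix $Y$ with rows $Y_i=\E[X_i\mid J_i]$ satisfies $\|Y\|_2\le\|X\|_2$ and $\|X-Y\|_2\le\|X\|_2/8$.

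Draw $64\mathsf k$ independent indices $i_l$ with probabilities $P_{ii}/\mathsf k$, and set
\[
\widehat Y=\frac1{64}\sum_l\frac{Pe_{i_l}\,Y_{i_l}}{P_{i_li_l}}.
\]
Given $Y$, this has mean $PY$ and variance at most $\|Y\|_F^2/64$, because $|Pe_i|^2=P_{ii}$. Fix indices for which $\|\widehat Y-PY\|_2\le\|X\|_2/8$, and let $J=(J_{i_l})_l$. Then $\widehat Y$ is a function of $J$, and
\[
\|X-\widehat Y\|_2\le\|(I-P)X\|_2+\|P(X-Y)\|_2+\|PY-\widehat Y\|_2 .
\]
This proves \eqref{refine}.

\step{Step 2: Chaining.} Let $G$ be a standard Gaussian matrix and let $Z$ maximize $\langle G,\cdot\rangle$ over $\mathcal T$. Let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$, with $\alpha_j=0$ for $j>n$. For $q\ge0$, let $P_q$ project onto the first $\min\{n,2^q-1\}$ eigenvectors, and put $\tau_q=\|(I-P_q)Z\|_2$.

Start with a constant $J^0$. Obtain $J^q$ by appending to $J^{q-1}$ the function given by Step 1 for $P_q$ and the conditional law of $Z$ given $J^{q-1}$. Put $Z_q=\E[Z\mid J^q]$ and $\epsilon_q=\|Z-Z_q\|_2$. The chain rule for entropy and Minkowski's inequality give
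\[
\mathsf H(J^q)\le Cr2^q,\qquad \epsilon_0\le\tau_0,\qquad \epsilon_q\le\epsilon_{q-1}/4+\tau_q .
\]
In particular $\epsilon_q\to0$. For an event $\mathcal A$ and $\theta=\E[G\mid\mathcal A]$, Jensen's inequality yields $e^{\|\theta\|_F^2}\le\E[e^{\langle\theta,G\rangle}\mid\mathcal A]\le e^{\|\theta\|_F^2/2}/\mathbb P(\mathcal A)$. Hence $\|\E[G\mid J^q]\|_2^2\le2\mathsf H(J^q)$. Since $\|Z_{q+1}-Z_q\|_2\le\epsilon_q$,
\[
w(\mathcal T)=\sum_{q\ge0}\E\big\langle\E[G\mid J^{q+1}],Z_{q+1}-Z_q\big\rangle
\le C\sqrt r\sum_q2^{q/2}\epsilon_q\le C\sqrt r\sum_q2^{q/2}\tau_q .
\]
Finally, let $\theta_j=\|(P_{j+1}-P_j)A^{-1/2}Z\|_2$. Then $\sum_j\theta_j^2\le1$ and $\tau_q\le\sum_{j\ge q}\sqrt{\alpha_{2^j}}\,\theta_j$. Therefore
\[
\sum_q2^{q/2}\tau_q\le C\sum_j\sqrt{2^j\alpha_{2^j}}\,\theta_j
\le C\Big(\sum_j2^j\alpha_{2^j}\Big)^{1/2}\le C\sqrt{\Tr A}.\qedhere
\]
\end{proof}

\subsection{Doubling extension of the final transformation}
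We apply Lemma~\ref{doubling} to the image of an enlarged map. This is possible because $\K_\phi$ acts on every function of $H$, including functions that the network does not output. The next inequality controls the width of small pieces of that image.

\begin{lemma}\label{young}
Let $(f_y)_{y\in V}$ be positive integrable functions on a measure space, let $e$ be a bounded measurable map into $\R^p$, and let $\alpha>0$ be measurable and bounded away from $0$ and $\infty$. For every $y_0\in V$,
\[
w\Big(\Big\{\int f_y\,e:y\in V\Big\}\Big)\le
\sup_{y\in V}\int\Big[\frac{f_y-f_{y_0}}{\alpha}\log\frac{f_y}{f_{y_0}}+\frac\alpha2|e|^2f_y\Big].
\]
\end{lemma}
\begin{proof}
For $a,b>0$ and real $x$ we have $ax\le a\log(a/b)-a+b\exp(x)$, and also $a\log(a/b)-a+b\le(a-b)\log(a/b)$. Take $a=f_y$, $b=f_{y_0}$ and $x=\alpha\langle\gamma,e\rangle-\alpha^2|e|^2/2$. Then $f_y\langle\gamma,e\rangle$ is at most the stated integrand plus $f_{y_0}(\exp(x)-1)/\alpha$. The last term does not depend on $y$ and has mean zero.
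\end{proof}

For $0<\eps\le1/e$, put $r(\eps)=d+\log(1/\eps)/\min\{1,\nu\}$.

\begin{lemma}\label{extension}
Let $g:\R^d\to\R^m$ satisfy $\|g\|_H\le1$, and let $0<\eps_0\le1/e$. There is $g':\R^d\to\R^{4d}$ such that $\Psi=(g,g')$ has $\|\Psi\|_H\le7$ and the following property. For every $\eps\ge\eps_0$, each subset of $\Psi(\R^d)$ of diameter at most $\eps$ splits into at most $\exp(Cr(\eps_0))$ sets of diameter at most $\eps/2$.
\end{lemma}
\begin{proof}
Put $\delta=\eps_0/100$, $\ell=\log(1/\delta)/\min\{1,\nu\}$, and
\[
t_-=\nu\delta^{2/\nu}/e,\qquad t_+=2\nu+4\log(1/\delta),\qquad \beta=t_+/t_- .
\]
Then $\Pi(t<t_-)\le t_-^\nu/\Gamma(\nu+1)\le\delta^2$, $\Pi(t>t_+)\le2^\nu e^{-t_+/2}\le\delta^2$, and $\log\beta\le C\ell$. According as $\nu\ge\log(1/\delta)$ or not,
\begin{equation}\label{cases}
\beta\le6e^3\qquad\text{or}\qquad t_+\le6\ell .
\end{equation}
Let $D=C_1(d+\ell)$, where the absolute constant $C_1\ge1$ is so large that
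\begin{equation}\label{D}
4\cdot2^{d/2}e^{-D/4}\le\delta^2,\qquad \beta e^{-D/4}\le\delta^2 .
\end{equation}
Note that $D\le Cr(\eps_0)$. We will twice use the following identity, in which $\Delta=y-y_0$:
\begin{equation}\label{id}
|y_0-z|^2-|y-z|^2=2\langle\Delta,z-y\rangle+|\Delta|^2=2\langle\Delta,z-y_0\rangle-|\Delta|^2 .
\end{equation}

\step{Step 1: A positive majorant.} Write $g=\I u$ with $\|u\|_{L^2}\le1$. Let $u^\circ=u\mathbf 1_{t_-\le t\le t_+}$, $g^\circ=\I u^\circ$ and $v=|u^\circ|$. By Cauchy--Schwarz, $|g-g^\circ|\le\sqrt2\,\delta$ everywhere. With integrals over $\Pi\otimes\dd z$, define
\[
f_y(t,z)=\varphi_t(y-z)v(t,z),\qquad
\lambda(y)=\int\frac{f_y}{\sqrt t},\qquad b(y)=\int f_y\,\frac{z-y}{\sqrt t}.
\]
Then $\lambda(y)=\langle v,\chi_y\rangle$ for $\chi_y(t,z)=t^{-1/2}\varphi_t(y-z)\mathbf 1_{t\ge t_-}$, and
\[
\langle\chi_y,\chi_{y'}\rangle=F(|y-y'|^2),\qquad
F(x)=\int_{t_-}^\infty t^{-1}e^{-x/(4t)}\,\Pi(\dd t)\le1/t_- .
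\]
Let $\eta=\delta t_-/\sqrt{t_+}$ and start from $v^*=0$. As long as some $y$ has $\langle v-v^*,\chi_y\rangle>\delta/\sqrt{t_+}$, add $\eta\chi_y$ to $v^*$. Each addition lowers $\|v-v^*\|_{L^2}^2$ by at least $\delta^2/\beta$. The process stops at $v^*=\eta\sum_{j\le N}\chi_{c_j}$, for some centers $c_j\in\R^d$, with
\[
N\le\beta/\delta^2,\qquad N\eta\le\sqrt{t_+}/\delta,\qquad \|v^*\|_{L^2}\le2 .
\]
Put $p_j(y)=\eta F(|y-c_j|^2)$ and
\[
\Lambda=\sum_jp_j,\qquad b^*(y)=\sum_jp_j(y)(c_j-y),\qquad
\Theta(y)=\eta\sum_j\int_{t_-}^\infty k_t(y-c_j)\,\Pi(\dd t).
\]
Let $\Theta^\circ$ be defined as $\Theta$, with the integral over $[t_-,t_+]$. We have
\begin{equation}\label{major}
\lambda\le\Lambda+\frac{\delta}{\sqrt{t_+}},\qquad
\Lambda\le\frac{\Theta}{t_-}\le\frac{\beta}{\delta\sqrt{t_+}},\qquad
\Theta\le\Theta^\circ+\delta\sqrt{t_+}.
\end{equation}

\step{Step 2: The new coordinates.} We use the unitary Fourier transform in $z$, for which $\widehat\varphi_t^{\,2}$ is the density of $\mathcal N(0,I/(2t))$. Let $\bar v$ be $v$ with the frequencies $t|\xi|^2>D$ removed, and let $\bar b=\I(\sqrt t\,\nabla\bar v)$. Then $\|\bar b\|_H^2\le D$. Since $b=\int\sqrt t\,\nabla(\varphi_t*v)\,\Pi(\dd t)$, Fourier inversion and Cauchy--Schwarz give, with $2X\sim\chi_d^2$,
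\begin{equation}\label{bbar}
|b(y)-\bar b(y)|^2\le\E[X\mathbf 1_{X>D}]\le4e^{-D/4}\,\E e^{X/2}\le\delta^2 .
\end{equation}

Next, $b^*=2\nabla\Theta=2\I(\sqrt t\,\nabla v^*)$, and
\[
t\int\langle\nabla\varphi_t(z-c),\nabla\varphi_t(z-c')\rangle\,\dd z
=\Big(\frac d2-\frac{|c-c'|^2}{4t}\Big)k_t(c-c')\le\frac d2\,k_t(c-c').
\]
The coefficients in $v^*$ are positive, so $\|b^*\|_H^2\le2d\|v^*\|_{L^2}^2\le8d$.

Finally, for $\omega\in\R^d$ we have $e^{i\langle\omega,y\rangle}k_t(y-c)=(\varphi_t*\pi_c)(y)$, where
\[
\widehat\pi_c(\xi+\omega)=e^{-i\langle\xi,c\rangle}\,\widehat\varphi_t(\xi)^2/\widehat\varphi_t(\xi+\omega).
\]
With $\xi\sim\mathcal N(0,I/(2t))$,
\[
|\langle\pi_c,\pi_{c'}\rangle|
=\big|\E\,e^{-i\langle\xi,c-c'\rangle+2t\langle\xi,\omega\rangle+t|\omega|^2}\big|
=e^{2t|\omega|^2}k_t(c-c').
\]
If $|\omega|^2=1/t_+$, positivity again gives $\|e^{i\langle\omega,\cdot\rangle}\Theta^\circ\|_H^2\le e^2t_+\|v^*\|_{L^2}^2$. Hence
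\[
a(y)=\frac{\Theta^\circ(y)}{\sqrt{d\,t_+}}\big(e^{iy_l/\sqrt{t_+}}\big)_{l\le d}\in\mathbb C^d=\R^{2d}
\]
has $\|a\|_H^2\le4e^2$. We set
\[
\Psi=\big(g,\ \bar b/\sqrt D,\ b^*/\sqrt D,\ a\big),\qquad \|\Psi\|_H^2\le10+4e^2<49 .
\]

Fix $U\subset\R^d$ with $\diam\Psi(U)\le\eps$, where $\eps\ge100\delta$. By a volume argument, $U$ splits into $C^d$ sets on which the $4d$ new coordinates have diameter at most $\eps/4$. Since $\eps/5+2\sqrt2\,\delta\le\eps/4$, it remains to split $U$ into $e^{CD}$ sets on which $g^\circ$ has diameter at most $\eps/5$.

\step{Step 3: Localization.} If $y$ is at distance at least $\sqrt{Dt_+}$ from every center, then by \eqref{D},
\[
\Lambda(y)\le N\eta\big(e^{-D/4}/t_-+\delta^2/t_+\big)\le2\delta/\sqrt{t_+}.
\]
Thus $|g^\circ(y)|\le\sqrt{t_+}\,\lambda(y)\le3\delta$, and all these points form one admissible set.

For the other points of $U$, we aim at sets $V$ on which
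\[
Q(V)=\diam V\cdot\sup_V\Lambda
\]
is at most $C\eps\sqrt D$. Group these points by their nearest center. Each group has diameter at most $2\sqrt{Dt_+}$, and so has $Q\le2\beta\sqrt D/\delta$ by \eqref{major}. The points within $\rho_0=\delta^2\sqrt{t_+}/\beta$ of the center form a set with $Q\le2\delta$, which already meets the aim. Split the remaining points by the interval $[2^i\rho_0,2^{i+1}\rho_0)$ containing their distance to the center, and then by a grid of cubes of side $\sqrt{t_+}$. There are at most $CD$ intervals. By volume, each group meets at most $(C\sqrt{D/d})^d\le e^{CD}$ cubes. This gives $e^{CD}$ pieces in all.

Every subset $V$ of one of these pieces satisfies
\begin{equation}\label{piece}
\diam V\le4\operatorname{dist}(c_j,V)\ \text{ for all }j,\qquad
\diam V\cdot\sup_V\Theta\le5\eps t_+\sqrt D .
\end{equation}
The first inequality holds by construction. For the second, note that $|x-x'e^{i\theta}|\ge x|\sin\theta|\ge x|\theta|/2$ when $x,x'\ge0$ and $|\theta|\le1$. Hence, for $y,y'\in V$,
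\[
\eps\ge|a(y)-a(y')|\ge\frac{\Theta^\circ(y)\,|y-y'|}{2t_+\sqrt d}.
\]
Now use $\sup_{y'\in V}|y-y'|\ge\frac12\diam V$ and the last inequality of \eqref{major}.

\step{Step 4: Reduction of $Q$.} If $\beta\le6e^3$, then \eqref{major} and \eqref{piece} give $Q(V)\le C\eps\sqrt D$ at once. By \eqref{cases} we may therefore assume $t_+\le6\ell$. Let $V$ be a subset of a piece, and suppose that $Q(V)\le q$ for some $q\ge20\eps\sqrt D$. We claim that $V$ splits into at most
\begin{equation}\label{cost}
\exp\big(C+Ct_+\eps\sqrt D/q\big)
\end{equation}
sets $V'$ with $Q(V')\le q/2$.

Let $\E_x$ denote expectation for the density proportional to $t^{\nu-2}e^{-t-x/(4t)}$ on $[t_-,\infty)$, and let $\psi(x)=-F'(x)/F(x)=\E_x[1/(4t)]$. These laws increase stochastically with $x$, as their likelihood ratios are monotone. So $\psi$ decreases and $\E_xt$ increases. The derivative of $t^{\nu-1}e^{-t-x/(4t)}$ has a negative integral over $[t_-,\infty)$, which means that $\E_x[\nu-1-t+x/(4t)]\le0$. Consequently,
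\begin{equation}\label{psi}
x\psi(x)\le1+\E_xt\le1+\E_{x'}t\qquad(x'\ge x).
\end{equation}

Assume $\rho=\diam V>0$ and fix $y_0\in V$. Put $\rho_j=\operatorname{dist}(c_j,V)$, $\psi_j=\psi(\rho_j^2)$, and
\[
h(y)=\sum_jp_j(y)(c_j-y_0)=b^*(y)+\Lambda(y)(y-y_0).
\]
The function $\log F$ is decreasing and $\psi_j$-Lipschitz on $[\rho_j^2,\infty)$. For $y\in V$, identity \eqref{id} thus gives
\begin{align*}
\sum_j\frac{p_j(y)-p_j(y_0)}{\psi_j}\log\frac{p_j(y)}{p_j(y_0)}
&\le\sum_j\big(p_j(y)-p_j(y_0)\big)\big(|y_0-c_j|^2-|y-c_j|^2\big)\\
&=2\langle\Delta,b^*(y)-b^*(y_0)\rangle+|\Delta|^2\big(\Lambda(y)+\Lambda(y_0)\big)\\
&\le2\rho\eps\sqrt D+2\rho q\le3\rho q .
\end{align*}
Moreover, $|c_j-y_0|\le5\rho_j$ by \eqref{piece}, and $\sum_jp_j(y)\,\E_{|y-c_j|^2}t=\Theta(y)$. By \eqref{psi} and \eqref{piece},
\[
\sum_j\psi_j|c_j-y_0|^2p_j(y)\le25\big(\Lambda(y)+\Theta(y)\big)\le25\big(q+5\eps t_+\sqrt D\big)/\rho .
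\]
Apply Lemma~\ref{young} to the counting measure, with $\alpha_j=\tau\psi_j$, and optimize over $\tau>0$. This yields
\[
w(h(V))^2\le150\,q\big(q+5\eps t_+\sqrt D\big).
\]
By Sudakov's inequality, $V$ splits into a number of sets of the form \eqref{cost} on which $h$ has diameter at most $q/20$. Split each of them into $20$ sets on which $\rho\Lambda$ varies by at most $q/20$. For $y,y'$ in one resulting set $V'$,
\[
\Lambda(y)(y-y')=\big[h(y)-h(y')\big]-\big[b^*(y)-b^*(y')\big]-\big[\Lambda(y)-\Lambda(y')\big](y'-y_0)
\]
has norm at most $3q/20$. Hence $Q(V')\le3q/10$, and the claim follows.

Apply the claim with $q=2^{-i}\cdot2\beta\sqrt D/\delta$ for $i=0,1,\dots$, as long as $q\ge20\eps\sqrt D$. There are at most $C\ell$ rounds, and the numbers $\eps\sqrt D/q$ sum to at most $1/10$. Each piece therefore splits into at most $\exp(C\ell+Ct_+)\le e^{CD}$ sets with $Q\le20\eps\sqrt D$.

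\step{Step 5: Covering the image.} We now have $e^{CD}$ sets $V\subset U$ with $Q(V)\le C\eps\sqrt D$ and $\rho=\diam V\le2\sqrt{Dt_+}$. If $\rho>0$, apply Lemma~\ref{young} on $\{v>0\}$ to the functions $f_y$ of Step 1, with $e=u^\circ/v$ and $\alpha=\rho/\sqrt t$. Here $2t\log(f_y/f_{y_0})$ is the expression \eqref{id}, so
\begin{align*}
w(g^\circ(V))&\le\sup_{y\in V}\Big[\frac{\langle\Delta,b(y)-b(y_0)\rangle}{\rho}
+\frac{|\Delta|^2}{2\rho}\big(\lambda(y)+\lambda(y_0)\big)+\frac\rho2\lambda(y)\Big]\\
&\le\diam b(V)+\tfrac32\,\rho\sup_V\lambda\le C\eps\sqrt D,
\end{align*}
by \eqref{bbar} and \eqref{major}. Sudakov's inequality splits $V$ into $e^{CD}$ sets on which $g^\circ$ has diameter at most $\eps/5$.
\end{proof}

\subsection{Bound for networks of any depth}
\begin{theorem}\label{upper}
Let $s>d/2$ and
\[
r=\min\Big\{n,\ d+\Big\lceil\frac{\log(en)}{\min\{1,s-d/2\}}\Big\rceil\Big\}.
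\]
Under Assumptions \ref{a1} and \ref{a2}, every sample satisfies
\[
\eR(\F)\le C\,B\,\|g\|_M\sqrt{\frac{\kappa\Tr_rM}{n}} .
\]
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{iso}
\eR(\F)\le CB\|g\|_H\sqrt{\kappa r/n}.
\end{equation}
Assume $\|g\|_H=1$. Since $\E\sup_y|\langle\bs_i,g(y)\rangle|\le\E\|\langle\bs_i,g\rangle\|_H\le1$, the case $r=n$ follows from \eqref{Bk}. Otherwise let $\eps_0=1/(en)$, so that $r(\eps_0)\le r$, and take $\Psi$ from Lemma~\ref{extension}.

Let $S$ be a maximal $\eps_0$-separated subset of the bounded set $\Psi(\R^d)$. It satisfies the hypothesis of Lemma~\ref{doubling} with $Cr$ in place of $r$. For each $y$ choose $y^*$ with $\Psi(y^*)\in S$ and $|\Psi(y)-\Psi(y^*)|\le\eps_0$. Let $\mathcal T$ consist of the matrices with rows $\Psi(\phi(x_i)^*)$, for $\phi\in\Phi$. Let $K$ be the Gram matrix of $k^{(0)}$, and set $A=B^2K+n\eps_0^2I$.

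We have $\|\Psi\circ\phi\|_{H_0}\le7B$, so the matrix with rows $\Psi(\phi(x_i))$ equals $K^{1/2}Y$ for some $Y$ with $\|Y\|_F\le7B$. Rounding changes it by at most $\eps_0\sqrt n$ in Frobenius norm. Hence $\|A^{-1/2}Z\|_F\le8$ on $\mathcal T$, and $\Tr A\le2B^2\kappa n$ by \eqref{Bk}. Deleting the new coordinates does not increase the width, so Lemma~\ref{doubling} gives
\[
\E\sup_{\phi}\sum_i\big\langle\gamma_i,g(\phi(x_i)^*)\big\rangle\le w(\mathcal T)\le CB\sqrt{\kappa rn}.
\]

Undoing the rounding costs at most $n\,w(\mathcal E)$, where $\mathcal E=\{g(y)-g(y^*):y\in\R^d\}$ lies in a ball of radius $\eps_0$. For $\eps\le\eps_0$, apply Lemma~\ref{extension} with $\eps$ in place of $\eps_0$, and halve repeatedly from diameter $14$. This gives
\[
\log N(g(\R^d),\eps)\le Cr(\eps)\log(1/\eps)\le Cr\log^2(1/\eps).
\]
Since $N(\mathcal E,2\eps)\le N(g(\R^d),\eps)^2$, Dudley's inequality yields
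\[
n\,w(\mathcal E)\le Cn\sqrt r\int_0^{\eps_0}\log(1/\eps)\,\dd\eps\le C\sqrt{rn}.
\]
For a symmetric process, $\E\sup_\phi|X_\phi|\le\E|X_{\phi_0}|+2\E\sup_\phi X_\phi$, and here $\E|X_{\phi_0}|\le\sqrt n$. Together with \eqref{Bk}, this proves \eqref{iso}.

Now write $g=M^{1/2}h$ with $\|h\|_H=\|g\|_M$, and let $P$ project onto the first $\min\{r,m\}$ eigenvectors of $M$. Apply \eqref{old} to $Pg=(PM)^{1/2}h$, whose output matrix has trace $\Tr_rM$. Apply \eqref{iso} to $(I-P)g$, whose norm in $H$ is at most $\sqrt{\mu_{r+1}}\,\|h\|_H$. The two bounds add up to the claim, because $r\mu_{r+1}\le\Tr_rM$.
\end{proof}

On a common space $H^s(\R^d)$, shifts have Koopman norm one and $\|\K_W\|\le\max\{1,\|W\|^s\}|\det W|^{-1/2}$ \cite{hashimoto}. For the invertible class of \cite{source} we obtain the following.
\begin{corollary}
If all layers have width $d$, $\|W_l\|\le C_W$ and $|\det W_l|\ge D_W$, then
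\[
\eR(\F)\le C\,\|g\|_M\sqrt{\frac{\kappa\Tr_rM}{n}}
\left(\frac{\max\{1,C_W^s\}}{\sqrt{D_W}}\right)^{L}\prod_{l=1}^{L-1}\|\K_{\sigma_l}\| .
\]
\end{corollary}
For injective weights, the same replacement applies with the layerwise product of \cite[Theorem 2]{followup} as $B$.

\subsection{Lower bound for orthogonal weight matrices}
From now on $s\ge(d+1)/2$ and $M\neq0$. Let $\F_{\mathrm{orth}}=\{x\mapsto g(Wx):W\in O(d)\}$. With $H_0=H$, this class has $B=\kappa=1$.

\begin{theorem}\label{orth}
\leavevmode
\begin{enumerate}[(a)]
\item For all $n,d$ and $M$, there are a sample and a map $g$ with $\|g\|_M\le1$ such that
\[
\eR(\F_{\mathrm{orth}})\ge c\sqrt{\Tr_{\min\{n,d\}}M\,/\,n}.
\]
\item Let $M=I_m$, $d\ge2$, $q=\min\{m,\lfloor d/2\rfloor\}$ and $n\ge q^2$. There are a map $g$ with $\|g\|_M\le1$, a distribution of labeled examples, and a loss that is convex and $1$-Lipschitz in the prediction, such that the expected supremum over $\F_{\mathrm{orth}}$ of risk minus empirical risk is at least $c\sqrt{q/n}$.
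\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{rep}, the functions
\[
\zeta_j(y)=\I\big(\sqrt{2/t}\,z_j\varphi_t(z)\big)(y)=y_j\int(2t)^{-1/2}k_t(y)\,\Pi(\dd t)
\]
have norm at most one. For a unit vector $\theta$ we have $\zeta_j(\sqrt\nu\,\theta)=c_\nu\theta_j$, where $c_\nu=\int\sqrt{\nu/(2t)}\,e^{-\nu/(4t)}\,\Pi(\dd t)$. The law $\Pi$ has mean $\nu$ and second moment at most $3\nu^2$. The Paley--Zygmund and Markov inequalities give $\Pi([\nu/2,24\nu])\ge1/24$, so $c_\nu\ge1/300$.

\step{(a)} Let $q=\min\{n,d,m\}$, $\Sigma=\Tr_qM$ and $g=\Sigma^{-1/2}\sum_{j\le q}\mu_j\zeta_ju_j$. Then $\|g\|_M\le1$. Take $x_i=\sqrt\nu\,e_{l(i)}$, where each $l\le q$ is used at most $2n/q$ times. Define $\Xi\in\R^{q\times q}$ by $\Xi_{jl}=\sum_{i:\,l(i)=l}\langle\bs_i,u_j\rangle$, and denote its rows by $\Xi_j$. The convex hull of $O(q)$ contains $\Xi/\|\Xi\|$ (read as $0$ if $\Xi=0$), so
\[
\sup_W\sum_i\langle\bs_i,g(Wx_i)\rangle
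=\frac{c_\nu}{\sqrt\Sigma}\sup_W\sum_{j,l\le q}\mu_jW_{jl}\Xi_{jl}
\ge\frac{c_\nu}{\sqrt\Sigma}\sum_{j\le q}\mu_j\frac{|\Xi_j|^2}{\|\Xi\|}.
\]
For unit vectors $\theta,\theta'$, the Rademacher sum $\theta^\top\Xi\theta'$ has variance at most $2n/q$. Taking the maximum over two $\frac14$-nets of size $9^q$ gives $\E\|\Xi\|\le9\sqrt n$. Also $\E|\Xi_j|^2=n$ and $\E|\Xi_j|^4\le3n^2$, so $\E|\Xi_j|\ge\sqrt{n/3}$. By Cauchy--Schwarz,
\[
\E\frac{|\Xi_j|^2}{\|\Xi\|}\ge\frac{(\E|\Xi_j|)^2}{\E\|\Xi\|}\ge\frac{\sqrt n}{27},
\]
which proves (a).

\step{(b)} Let $g=q^{-1/2}(\zeta_1,\dots,\zeta_q)$, padded with zeros. By the Gilbert--Varshamov bound there is a set $\mathcal C\subset\{\pm1\}^q$ of size at least $\max\{2,e^{q/8}\}$ whose pairwise inner products are at most $q/2$. Choose $C_0$ so that a uniform $q\times q$ sign matrix has norm at most $C_0\sqrt q$ with probability at least $1/2$, and put $\tau=c_\nu/(C_0\sqrt q)$.

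Let $E_1,\dots,E_q$ be independent uniform diagonal sign matrices. To generate an example, draw a uniform index $l\le q$ and an independent uniform subset $A\subset\mathcal C$. The input is $\sqrt\nu\,e_l$ and the label is the set $E_lA$. The loss of a prediction $z$ at a label $A'$ is
\[
\max\Big\{0,\ \max_{\theta\in A'}\langle\theta,z\rangle/\sqrt q-\tau/2\Big\}.
\]
Suppose that the upper left $q\times q$ block of $W$ has columns $E_l\theta_l/(C_0\sqrt q)$, with $\theta_l\in\mathcal C$. Then the loss on this example is $\frac\tau2\mathbf 1_{\theta_l\in A}$, and the risk is $\tau/4$.

Given the draws $(l_i,A_i)_{i\le n}$, let $\theta_l$ maximize $\sum_{i:\,l_i=l}(\frac12-\mathbf 1_{\theta\in A_i})$ over $\theta\in\mathcal C$. Conditionally on the number $n_l$ of terms, these sums are independent centered binomial variables. Their expected maximum is at least $c\min\{n_l,\sqrt{n_lq}\}$, by the standard lower bound on binomial tails. Paley--Zygmund gives $\mathbb P(n_l\ge n/(2q))\ge1/8$. As $n\ge q^2$, the unconditional expected maximum is at least $c\sqrt n$.

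The matrix with columns $E_l\theta_l$ is uniform and independent of the draws $(l_i,A_i)$. With probability at least $1/2$, the required block is therefore a contraction, and it is then a block of an orthogonal matrix of order $2q\le d$. Otherwise use a zero block, for which the loss vanishes. The expected gap is at least $c\tau q\sqrt n/n\ge c\sqrt{q/n}$, and some fixed choice of $E_1,\dots,E_q$ achieves this.
\end{proof}

\subsection{Lower bound for combined layers}
The conclusion of \cite{source} proposes assigning one Koopman operator to several layers. Assumption~\ref{a1} allows this, and in that generality the logarithm is needed.

\begin{theorem}\label{log}
Let $n\ge8^8$ and $q=\lfloor\frac12\log_2n\rfloor$. There are a sample $\X=\{x_1,\dots,x_n\}\subset\R^d$, a map $g$ with $\|g\|_M\le1$, and a family $\Phi$ satisfying Assumptions \ref{a1} and \ref{a2} with $H_0=H|_\X$, $B=\sqrt3$ and $\kappa=1$, such that $\eR(\F)\ge\frac15\sqrt{\Tr_qM/n}$. If $d\ge2$, then $\Phi$ consists of two-layer networks with identity weights and a common smooth bi-Lipschitz activation $\sigma_1:\R^d\to\R^d$.
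\end{theorem}
\begin{proof}
We may replace $q$ by $\min\{q,m\}$. Put $\Sigma=\Tr_qM$. Choose the points so far apart that their Gram matrix lies between $\frac12I$ and $\frac32I$, and let $\Phi$ be the set of permutations of $\X$. Then $\|h\circ\phi\|_{H_0}^2\le2\sum_ih(x_i)^2\le3\|h\|_H^2$.

For $d\ge2$, any bijection between finite subsets of $\R^d$ extends to a compactly supported diffeomorphism. Choose disjoint translates $\X+a_\phi$, and one such diffeomorphism with $\sigma_1(x+a_\phi)=\phi(x)+a_\phi$ for all $x\in\X$ and $\phi\in\Phi$. This gives the network form.

Let $\tau(\bs)\in\{\pm1\}^q$ list the signs of $\langle\bs,u_j\rangle$ for $j\le q$, with zero counted as positive. Let $(\bs_i')$ be an independent copy of $(\bs_i)$. Take $g=M^{1/2}h$, where $h$ is the interpolant of least norm with
\[
h(x_i)=(2n\Sigma)^{-1/2}\sum_{j\le q}\sqrt{\mu_j}\,\tau_j(\bs_i')\,u_j .
\]
Then $\|h\|_H^2\le2\sum_i|h(x_i)|^2=1$.

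Let $N_\tau$ and $N'_\tau$ count the occurrences of the pattern $\tau$ in the two sequences. Some permutation matches the patterns at all but $N=\frac12\sum_\tau|N_\tau-N_\tau'|$ indices, and $\E N\le\frac12\sqrt{2n2^q}\le n^{3/4}$. The variables $X_i=\sum_{j\le q}\mu_j|\langle\bs_i,u_j\rangle|$ satisfy $\E X_i\ge\Sigma/\sqrt3$ and $\E X_i^2\le\Sigma^2$. A matched index contributes $X_i/\sqrt{2n\Sigma}$, and any other index contributes at least the negative of this. By Cauchy--Schwarz,
\begin{align*}
\E\sup_\phi\sum_i\langle\bs_i,g(\phi(x_i))\rangle
&\ge\frac{1}{\sqrt{2n\Sigma}}\,\E\Big[\sum_iX_i-2\Big(N\sum_iX_i^2\Big)^{1/2}\Big]\\
&\ge\sqrt{\frac{n\Sigma}2}\Big(\frac1{\sqrt3}-2n^{-1/8}\Big)\ge\frac{\sqrt{n\Sigma}}5 .
\end{align*}
Fix a value of $(\bs_i')$ for which the conditional expectation is at least this large.
\end{proof}

\begin{corollary}\label{sharp}
Let $s\ge(d+1)/2$, and let $\mathfrak C=\mathfrak C(n,d,s,M)$ be the least number such that $\eR(\F)\le\mathfrak C\,B\|g\|_M\sqrt{\kappa/n}$ whenever Assumptions \ref{a1} and \ref{a2} hold. Then
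\[
\mathfrak C\asymp\sqrt{\Tr_{\min\{n,\,d+\lceil\log n\rceil\}}M}.
\]
If $n\le e^d$, this order is attained by one orthogonal layer, so it is also optimal when $B$ is the layerwise product.
\end{corollary}
\begin{proof}
Combine Theorems \ref{upper}, \ref{orth}(a) and \ref{log}, using $\Tr_{a+b}M\le\Tr_aM+\Tr_bM$. When $n\le e^d$ or $n<8^8$, the index is at most $C\min\{n,d\}$, and Theorem~\ref{orth}(a) alone gives the lower bound.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}[(i)]
\item By symmetrization and vector contraction~\cite{maurer}, Theorem~\ref{upper} bounds the expected generalization gap of every $1$-Lipschitz loss. Theorem~\ref{orth}(b) shows that, for $M=I_m$, this consequence is also sharp when $d\ge2$ and $d^2\le n\le e^d$.
\item Theorem 2 of \cite{source} is printed with the factor $T\sqrt{U_0}$, where $U_0=\sum_j\sqrt{\Tr M_j}$, whereas its proof arrives at $TU_0\ge\sqrt{\Tr M}$. The printed form cannot hold. For $T=1$, $M=I_d$ and $n\ge d$ it equals $d^{1/4}$, and Theorem~\ref{orth}(a) requires $c\sqrt d$.
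\item It is essential that $g$ is fixed, as in \cite{hashimoto,source}. If $g$ ranges over the unit ball, as in \cite{followup}, then the identity map and one repeated sample point already give complexity $\frac1n\E|M^{1/2}\sum_i\bs_i|\ge\sqrt{\Tr M/(3n)}$. Thus the full trace is the cost of learning the final transformation, while $\Tr_rM$ is the cost of learning the representation.
\item Theorem~\ref{orth} holds at every depth if each activation is the identity on some ball of radius $\sqrt\nu$, since the biases can move the sample into these balls and back.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec5}
For a fixed final transformation of Sobolev order $s\ge(d+1)/2$, the optimal task factor in a Koopman-based bound is the square root of the sum of the $\min\{n,d+\log n\}$ largest eigenvalues of the output matrix. Further tasks enter only through the norm of the final transformation. Our results do not reduce the Koopman norm $B$, which may itself be large. Two questions remain open. In Theorem~\ref{log} only the combined operator is controlled, so we do not know whether $\log n$ is needed when $B$ is the layerwise product and $n>e^d$. Also, for $d/2<s<(d+1)/2$ the upper bound holds, but we have not determined its sharp dependence on $s-d/2$.

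\begin{thebibliography}{99}
\bibitem{adams} Adams, D.R., Hedberg, L.I.: Function Spaces and Potential Theory. Springer (1996)
\bibitem{asadi} Asadi, A.R., Abbe, E., Verd\'u, S.: Chaining mutual information and tightening generalization bounds. In: NeurIPS (2018)
\bibitem{feldman} Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back. In: NeurIPS (2016)
\bibitem{golowich} Golowich, N., Rakhlin, A., Shamir, O.: Size-independent sample complexity of neural networks. In: COLT (2018)
\bibitem{hashimoto} Hashimoto, Y., Sonoda, S., Ishikawa, I., Nitanda, A., Suzuki, T.: Koopman-based generalization bound: new aspect for full-rank weights. In: ICLR (2024)
\bibitem{krieg} Krieg, D.: Optimal Monte Carlo methods for $L^2$-approximation. Constructive Approximation 49 (2019)
\bibitem{liu} Liu, J.: Simple and sharp generalization bounds via lifting. arXiv:2508.18682 (2025)
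\bibitem{maurer} Maurer, A.: A vector-contraction inequality for Rademacher complexities. In: ALT (2016)
\bibitem{maurerpontil} Maurer, A., Pontil, M.: Bounds for vector-valued function estimation. arXiv:1606.01487 (2016)
\bibitem{tracenorm} Mohammadigohari, M.: Trace-norm geometry of composed multitask predictors. arXiv:2609.29520 (2026)
\bibitem{followup} Mohammadigohari, M., Borsani, T., Di Fatta, G.: Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982 (2026)
\bibitem{source} Mohammadigohari, M., Di Fatta, G., Nicosia, G., Pardalos, P.M.: On the Koopman-based generalization bounds for multi-task deep learning. In: LOD (2025). arXiv:2512.19199
\bibitem{novikoff} Novikoff, A.B.J.: On convergence proofs on perceptrons. In: Symposium on the Mathematical Theory of Automata (1962)
\bibitem{park} Park, J., Muandet, K.: Towards empirical process theory for vector-valued functions: metric entropy of smooth function classes. arXiv:2202.04415 (2022)
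\bibitem{vershynin} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
\end{thebibliography}
\end{document}
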